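\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bigO}{\mathrm{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Rational points in convex semi-algebraic sets\\
through tangent hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cS\subset\R^k$ be a convex set defined by a quantifier-free formula
in $s$ integer polynomials of degree at most $D$, where $D\geq2$, whose
coefficients have at most $\sigma$ bits. Safey El Din and Zhi proved that
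$\sigma^{\bigO(1)}(sD)^{\bigO(k^3)}$ bit operations suffice to decide
whether $\cS$ has a rational point and, if so, to find one of bit length
$\sigma D^{\bigO(k^3)}$. We give a simpler proof, in which quantifier
elimination is replaced by the evaluation of one gradient. The proof also
lowers the two bounds to $\sigma^{\bigO(1)}s^{\bigO(k)}D^{\bigO(k^2)}$ and
$\sigma D^{\bigO(k^2)}$. In the running times, evaluating the formula on a
given vector of signs counts as one operation.
\end{abstract}

\noindent\textbf{Keywords:} convex semi-algebraic sets, rational points,
sums of squares, bit complexity.

\section{Introduction}

\paragraph*{Motivation and problem statement.}
The positive semidefinite Gram matrices of a polynomial
$f\in\Q[X_1,\ldots,X_n]$ form a convex semi-algebraic set. This set is
non-empty exactly when $f$ is a sum of squares over $\R$ \cite{PW98}, and
it has a rational point exactly when $f$ is a sum of squares over $\Q$.
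Answering a question of Sturmfels, Scheiderer \cite{Sch16} showed that the
two conditions differ. So a test for real feasibility is not enough. One
needs to decide whether a convex semi-algebraic set has a rational point,
and to produce one when it does.

\paragraph*{Main result.}
The input consists of polynomials $h_1,\ldots,h_s\in\Z[Y_1,\ldots,Y_k]$
and a Boolean combination $\Phi$ of the conditions $h_i>0$, $h_i=0$ and
$h_i<0$. The \emph{bit length} of a polynomial or of a rational point is
the largest bit length of its coefficients or coordinates.

We make the usual conventions for bounds of this shape. We take
$s,k,\sigma\geq1$ and a degree bound $D\geq2$, and all implied constants
are absolute. The length of $\Phi$ is not a parameter, here or in
\cite{SZ10}: finding the truth value of $\Phi$ from the signs of the $h_i$
counts as one operation. Our algorithm uses $\Phi$ in no other way.

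\begin{theorem}\label{thm:main}
Suppose that $h_1,\ldots,h_s$ have degree at most $D$ and bit length at
most $\sigma$, and that the set $\cS\subset\R^k$ defined by $\Phi$ is
convex. A deterministic algorithm finds a point of $\cS\cap\Q^k$, or
reports that there is none, in
$\sigma^{\bigO(1)}s^{\bigO(k)}D^{\bigO(k^2)}$ bit operations. The point
found has bit length $\sigma D^{\bigO(k^2)}$.
\end{theorem}

The set $\cS$ need not be closed, bounded or full-dimensional. The theorem
contains the main result of Safey El Din and Zhi
\cite[Theorem 1.1]{SZ10}, in which the bounds are
$\sigma^{\bigO(1)}(sD)^{\bigO(k^3)}$ and $\sigma D^{\bigO(k^3)}$.

The idea is the following. Consider the non-zero polynomials among the
$h_i$ and their partial derivatives of all orders. Choose $p\in\cS$ at
which as few of them as possible vanish. If none vanishes, then $p$ is an
interior point, and we round it. Otherwise, take one of least degree that
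vanishes at $p$. Its zero set is smooth at $p$, and the tangent hyperplane
there contains all of $\cS$. This lets us remove a variable.

\paragraph*{Prior works.}
Khachiyan and Porkolab \cite{KP00} showed that a convex semi-algebraic set
with an integer point has one of bit length $\sigma D^{\bigO(k^4)}$. Safey
El Din and Zhi \cite{SZ10} adapted their approach to rational points, and
theirs is the only earlier proof of the general statement that we know. We
take two things from these works: the recursion on the number of
variables, and the passage from an algebraic linear equation to rational
ones by expanding it in a power basis.

The difference lies in finding a hyperplane that contains $\cS$. In
\cite{SZ10} the argument distinguishes cases according to $\dim\cS$. After
a search for an interior point and a search for an algebraic point, the
hyperplanes containing $\cS$ are described by a universally quantified
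formula. Quantifier elimination turns it into a disjunction of systems of
degree $D^{\bigO(k)}$, and these are searched in turn. Here each level of
the recursion computes sample points once, in degree $D$, and one of these
points settles every case through the elementary
Lemma~\ref{lem:tangent}. We need neither quantifier elimination nor the
notion of dimension. The results we quote, on sampling and on univariate
polynomials, are all used in \cite{SZ10} too. The exponent drops from
$k^3$ to $k^2$ because the sampled polynomials never have degree above
$D$.

Both choices made in Lemma~\ref{lem:tangent} have precedents.
Differentiating until a gradient is non-zero is a classical device. It
occurs in the stratifications of Gabrielov and Vorobjov \cite{GV95} and,
as a least-degree argument, in the proofs of the joints theorem in
\cite{KSS10,Qui10}. A point with the fewest zeros is the analogue of a
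matrix of maximal rank in a spectrahedron. The kernel of such a matrix
determines the affine hull, which Monniaux and Corbineau
\cite[Lemma 2]{MC11} exploit in a numerical search for rational solutions.
An exact algorithm specific to linear matrix inequalities is due to Guo,
Safey El Din and Zhi \cite{GSZ13}. Rounding an algebraic sample point is
also standard (see \cite[Theorem 4.1.2]{BPR96} and, for recent work,
\cite{BGS26}); we include a proof.

\paragraph*{Structure of the paper.}
Section~\ref{sec:prelim} collects standard facts about sample points.
Section~\ref{sec:algo} gives the algorithm and proves it correct.
Section~\ref{sec:complexity} bounds its cost, which completes the proof of
Theorem~\ref{thm:main}. Section~\ref{sec:sos} draws the consequence for
sums of squares.

\section{Preliminaries}\label{sec:prelim}

\subsection{Computing sample points}

We quote one result about multivariate polynomials, the sampling theorem
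of Basu, Pollack and Roy \cite[Section 3]{BPR96} (see also
\cite[Chapter 13]{BPR06}).

\begin{proposition}\label{prop:sample}
Let $\cF\subset\Z[Y_1,\ldots,Y_k]$ consist of $m\geq1$ polynomials of
degree at most $D$ and bit length at most $\ell$. In
$\ell^{\bigO(1)}(mD)^{\bigO(k)}$ bit operations one can list the sign
vectors that $\cF$ takes on $\R^k$ and compute, for each of them, a
\emph{sample point} at which it is taken. A sample point is given as
\begin{equation}\label{eq:point}
p=\left(\frac{G_1(\vartheta)}{G_0(\vartheta)},\ldots,
\frac{G_k(\vartheta)}{G_0(\vartheta)}\right),
\end{equation}
where $\vartheta$ is a specified real root of a non-zero polynomial $G$,
$G_0(\vartheta)\neq0$, and $G,G_0,\ldots,G_k\in\Z[T]$ have degree
$D^{\bigO(k)}$ and bit length $\ell D^{\bigO(k)}$.
\end{proposition}

We also use classical facts about a polynomial in $\Z[T]$ of degree $e$
and bit length $\ell$. It can be factored in polynomial time \cite{LLL82},
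and its factors have bit length $\ell+\bigO(e)$ \cite{Mig74}. Isolating
its real roots and finding the signs of another polynomial at them take
polynomial time, and approximating a root to within $2^{-N}$ takes time
polynomial in $e$, $\ell$ and $N$ \cite[Chapter 10]{BPR06}.

\subsection{Evaluating and rounding at a sample point}

Call a polynomial in $\Z[T]$ \emph{small} if it has degree $D^{\bigO(k)}$
and bit length $\sigma D^{\bigO(k)}$. Let $p$ be given by \eqref{eq:point}
with small polynomials.

We may assume that $G$ is irreducible and monic. Indeed, first replace $G$
by its irreducible factor that vanishes at $\vartheta$, say of degree
$\delta$ and with leading coefficient $c$. Then replace $\vartheta$, $G$
and $G_j$ by $c\vartheta$, $c^{\delta-1}G(T/c)$ and $c^eG_j(T/c)$, where
$e=\max_j\deg G_j$. The polynomials remain small, and the cost is
$\sigma^{\bigO(1)}D^{\bigO(k)}$.

Now $1,\vartheta,\ldots,\vartheta^{\delta-1}$ are linearly independent
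over $\Q$ and span $\Z[\vartheta]$ over $\Z$. So for each
$h\in\Z[Y_1,\ldots,Y_k]$ of degree at most $D$ there are unique integers
$c_i(h)$ with
\begin{equation}\label{eq:coeffs}
G_0(\vartheta)^D\,h(p)=\sum_{i=0}^{\delta-1}c_i(h)\,\vartheta^i .
\end{equation}

\begin{lemma}\label{lem:arith}
Let $p$ be as above, and let $h\in\Z[Y_1,\ldots,Y_k]$ have degree at most
$D$ and bit length $\sigma D^{\bigO(1)}$.
\begin{enumerate}
\item The $c_i(h)$ have bit length $\sigma D^{\bigO(k)}$ and can be
computed in $\sigma^{\bigO(1)}D^{\bigO(k)}$ bit operations.
\item For $N\geq1$, a point $p^{(N)}\in2^{-N}\Z^k$ with
$\|p^{(N)}-p\|_\infty\leq2^{-N}$ can be computed in
$(\sigma N)^{\bigO(1)}D^{\bigO(k)}$ bit operations. It has bit length
$N+\sigma D^{\bigO(k)}$.
\item If $h(p)\neq0$, then $h(p^{(N)})$ has the sign of $h(p)$ for all
$N\geq N_0$, where $N_0=\sigma D^{\bigO(k)}$.
\end{enumerate}
\end{lemma}

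\begin{proof}
Let $\|u\|$ be the sum of the absolute values of the coefficients of a
polynomial $u$. This norm is submultiplicative, so the polynomial
$\hat h=G_0^D\,h(G_1/G_0,\ldots,G_k/G_0)$ has norm at most
$\|h\|\max_j\|G_j\|^D$ and is small. The $c_i(h)$ are the coefficients of
its remainder modulo $G$. The division has $D^{\bigO(k)}$ steps, and each
multiplies the norm by at most $\|G\|$. This proves the first assertion.

Let $u$ be small with $u(\vartheta)\neq0$. The roots of $G$ have modulus
at most $\|G\|$, so the values of $u$ at these $\delta$ roots have modulus
at most $B=\|u\|\,\|G\|^{\deg u}$. Their product is the norm of a non-zero
algebraic integer, hence a non-zero integer. Thus
$B^{1-\delta}\leq|u(\vartheta)|\leq B$. Applying this to the $G_j$ and to
$\hat h$, we get $L=\sigma D^{\bigO(k)}$ such that
\[
|G_0(\vartheta)|\geq2^{-L},\qquad \|p\|_\infty\leq2^L,\qquad
|h(p)|\geq2^{-L}\ \text{ if }h(p)\neq0 .
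\]
We may also take $2^L$ to bound the derivatives $G_j'$ on
$[\vartheta-1,\vartheta+1]$. Evaluating \eqref{eq:point} at a rational
number within $2^{-N-3L-3}$ of $\vartheta$ then gives $p$ with error at
most $2^{-N-1}$, and rounding gives $p^{(N)}$. This proves the second
assertion. The third follows from the mean value inequality
$|h(p^{(N)})-h(p)|\leq D\,\|h\|\,(2^L+1)^D\,2^{-N}$.
\end{proof}

\section{Algorithm and correctness}\label{sec:algo}

\subsection{Description of the algorithm}

We write $\partial_j$ for $\partial/\partial Y_j$. The recursion ends at
$k=0$, where $\R^0=\Q^0$ is a single point and the $h_i$ are integers.

\medskip\noindent
\textsf{RationalPoint}$(\Phi,[h_1,\ldots,h_s],[Y_1,\ldots,Y_k])$.
\begin{enumerate}
\item\label{st:base} If $k=0$, return the point of $\Q^0$ if $\Phi$ is
true, and \textsf{none} if it is false.

\item\label{st:sample} Let $\cF$ consist of the constant $1$ and the
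non-zero polynomials among the $h_i$ and their partial derivatives of all
orders. Compute sample points for $\cF$. If none satisfies $\Phi$, return
\textsf{none}. Otherwise, among those that do, choose a point $p$ at which
the fewest members of $\cF$ vanish.

\item\label{st:round} If no member of $\cF$ vanishes at $p$, return the
first of $p^{(1)},p^{(2)},p^{(4)},\ldots$ at which $h_1,\ldots,h_s$ have
the same signs as at $p$.

\item\label{st:tangent} Otherwise, let $g$ have least degree among the
members of $\cF$ that vanish at $p$. With the notation \eqref{eq:coeffs},
put
\[
a=\bigl(c_i(\partial_1g),\ldots,c_i(\partial_kg)\bigr),\qquad
b=c_i(Y_1\partial_1g+\cdots+Y_k\partial_kg)
\]
for an index $i$ such that $a\neq0$.

\item\label{st:recurse} Choose $r$ with $a_r\neq0$. In $h_1,\ldots,h_s$,
substitute
\begin{equation}\label{eq:subst}
Y_r=\frac{1}{a_r}\Bigl(b-\sum_{j\neq r}a_jY_j\Bigr)
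\end{equation}
and multiply by $|a_r|^D$. Call \textsf{RationalPoint} on the resulting
integer polynomials in $k-1$ variables, with the same Boolean combination
of signs. If it returns a point, insert the coordinate \eqref{eq:subst}
and return the result. Otherwise return \textsf{none}.
\end{enumerate}

\begin{proposition}\label{prop:correct}
If $\cS$ is convex, \textsf{RationalPoint} returns a point of
$\cS\cap\Q^k$ when there is one, and \textsf{none} otherwise.
\end{proposition}

\subsection{Proof of correctness}

Convexity is used through the following lemma.

\begin{lemma}\label{lem:tangent}
Let $\cS\subset\R^k$ be convex. Let $\cF$ be a finite set of non-zero
polynomials that contains the non-zero partial derivatives of its members.
Suppose that $p\in\cS$ minimizes, over $\cS$, the number of vanishing
members of $\cF$, and that $g$ has least degree among the members that
vanish at $p$. Then $\nabla g(p)\neq0$ and
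\[
\nabla g(p)\cdot(y-p)=0\qquad\text{for all }y\in\cS .
\]
\end{lemma}

\begin{proof}
The polynomial $g$ is non-zero and has a zero, so it is not constant.
Hence some $\partial_jg$ belongs to $\cF$. It has smaller degree than $g$,
so $\partial_jg(p)\neq0$.

Let $y\in\cS$ and $p_t=p+t(y-p)$. For all small $t\geq0$, the point $p_t$
lies in $\cS$, and the members of $\cF$ that are non-zero at $p$ are
non-zero at $p_t$. By the choice of $p$, all the other members must still
vanish at $p_t$. In particular $g(p_t)=0$. Differentiating at $t=0$ gives
the equation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
We use induction on $k$, the case $k=0$ being clear. The sign vector of
$\cF$ at a point determines both whether the point lies in $\cS$ and how
many members vanish there. So Step~\ref{st:sample} returns \textsf{none}
exactly when $\cS$ is empty, and otherwise $p$ minimizes the number of
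vanishing members over the whole of $\cS$.

If no member vanishes at $p$, each $h_i$ is either the zero polynomial or
non-zero at $p$. All the signs are then constant near $p$, so
Step~\ref{st:round} stops and returns a rational point of $\cS$.

Otherwise Lemma~\ref{lem:tangent} applies. Since $\nabla g(p)\neq0$, the
index required in Step~\ref{st:tangent} exists. Multiplying the equation
of the lemma by $G_0(\vartheta)^D$ gives, for every $y\in\cS$,
\[
\sum_{i=0}^{\delta-1}\Bigl[\,\sum_{j=1}^k c_i(\partial_jg)\,y_j
-c_i(Y_1\partial_1g+\cdots+Y_k\partial_kg)\Bigr]\vartheta^i=0 .
\]
If $y$ is rational, each bracket is rational and therefore zero. Hence
$\cS\cap\Q^k$ lies in the hyperplane $H=\{y\in\R^k: a\cdot y=b\}$.

Inserting the coordinate \eqref{eq:subst} is an affine bijection
$\varphi:\R^{k-1}\to H$ that maps $\Q^{k-1}$ onto $H\cap\Q^k$. The input
of the recursive call defines the convex set $\varphi^{-1}(\cS)$, and
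$\varphi$ maps the rational points of this set onto $\cS\cap\Q^k$. The
induction hypothesis completes the proof.
\end{proof}

\begin{example}
Let $\cS\subset\R^2$ be the line defined by $h_1=Y_2^3-2Y_1^3=0$. Away
from the origin, $h_1$ is the only member of $\cF$ that vanishes on this
line. So we may take $p=(1,\vartheta)$ with $\vartheta=\sqrt[3]{2}$, and
$g=h_1$. The tangent equation is $-6Y_1+3\vartheta^2Y_2=0$, and its
coefficient of $\vartheta^0$ gives $Y_1=0$. The next call receives a
multiple of $Y_2^3$. There $p=0$ and $g$ is the second derivative, which
gives $Y_2=0$. The output is the origin, the only rational point of $\cS$.
\end{example}

\section{Complexity}\label{sec:complexity}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:correct} and the
next statement.

\begin{proposition}\label{prop:cost}
Under the hypotheses of Theorem~\ref{thm:main}, \textsf{RationalPoint}
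uses $\sigma^{\bigO(1)}s^{\bigO(k)}D^{\bigO(k^2)}$ bit operations, and any
point it returns has bit length $\sigma D^{\bigO(k^2)}$.
\end{proposition}

\begin{proof}
Consider one call with $k\geq1$, up to its recursive call. The set $\cF$
has at most $1+s(D+1)^k$ members. Taking a derivative of any order
multiplies a coefficient by at most $D!$, so these members have bit length
at most $\sigma+D^2$. By Proposition~\ref{prop:sample},
Step~\ref{st:sample} costs
\begin{equation}\label{eq:cost}
\sigma^{\bigO(1)}s^{\bigO(k)}D^{\bigO(k^2)}
\end{equation}
bit operations, and $p$ is given by small polynomials. By
Lemma~\ref{lem:arith}, Step~\ref{st:round} stops at some
$N=\sigma D^{\bigO(k)}$, and Steps~\ref{st:round} and~\ref{st:tangent}
produce numbers of bit length $\sigma D^{\bigO(k)}$ within the cost
\eqref{eq:cost}. Step~\ref{st:recurse} replaces $h_i$, within the same
cost, by a polynomial of degree at most $D$ and of norm at most
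$\|h_i\|\,(|b|+\sum_j|a_j|)^D$. Its bit length is again
$\sigma D^{\bigO(k)}$.

Thus a call leaves $s$ and $D$ unchanged and multiplies the bound on bit
lengths by at most $D^{Ck}$, for an absolute constant $C$. At most $k$
calls go past Step~\ref{st:base}. So $\Sigma=\sigma D^{Ck^2}$ bounds the
bit length of the input of every call, of every pair $(a,b)$, and of the
numerators and common denominator of the point found in
Step~\ref{st:round}. The calls together cost
$(k+1)\Sigma^{\bigO(1)}s^{\bigO(k)}D^{\bigO(k^2)}$, which is still of the
form \eqref{eq:cost}.

It remains to insert the eliminated coordinates. If a point is written
over a common denominator, applying \eqref{eq:subst} adds
$\bigO(\Sigma)$ bits to its numerators and denominator. This happens at
most $k$ times. The output therefore has bit length
$\bigO(k\Sigma)=\sigma D^{\bigO(k^2)}$, and the insertions take time
polynomial in this length.
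\end{proof}

\section{Rational sums of squares}\label{sec:sos}

The Gram matrix reduction of \cite{PW98}, used as in
\cite[Section 5]{SZ10}, carries the improved exponent over to sums of
squares.

\begin{corollary}
Let $f\in\Z[X_1,\ldots,X_n]$ have degree $2d\geq4$ and bit length at most
$\tau$. Put $D=\binom{n+d}{n}$ and $k=\frac12D(D+1)-\binom{n+2d}{n}$. In
$\tau^{\bigO(1)}D^{\bigO(k^2)}$ bit operations one can decide whether $f$
is a sum of squares in $\Q[X_1,\ldots,X_n]$ and, if it is, write it as a
sum of squares of rational polynomials of bit length
$\tau D^{\bigO(k^2)}$.
\end{corollary}

\begin{proof}
Let $v$ be the vector of the $D$ monomials of degree at most $d$. For a
symmetric matrix $M$, the identity $f=v^TMv$ is a system of
$\binom{n+2d}{n}$ linear equations. Each entry on or above the diagonal
occurs in exactly one of them, with coefficient $1$ or $2$. Solve each
equation for one entry, and call the remaining entries $Y_1,\ldots,Y_k$;
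here $k\geq1$ because $d\geq2$. The resulting matrix $M(Y)$ is positive
semidefinite exactly when the $D$ non-leading coefficients of
$\det(TI+2M(Y))$, as a polynomial in $T$, are non-negative. These are
integer polynomials in $Y$ of degree at most $D$ and bit length
$\tau D^{\bigO(1)}$, and interpolation computes them in
$\tau^{\bigO(1)}D^{\bigO(k)}$ bit operations. Apply
Theorem~\ref{thm:main} to the convex set that they define.

A decomposition of $f$ into squares over $\Q$ gives a rational point of
this set. Conversely, suppose that the algorithm finds a point $y$.
Symmetric Gaussian elimination on $M(y)$ gives $f=\sum_iw_if_i^2$ with
rational $w_i>0$. The $w_i$ and the coefficients of the $f_i$ are
quotients of minors of $M(y)$, so they have bit length
$\tau D^{\bigO(k^2)}$. Finally, write a weight $u/q$ as $uq/q^2$ and
expand $uq$ in base $2$. Each power of $2$ is a square or a sum of two
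equal squares, so this removes the weights within the stated bounds.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPR96}
S.~Basu, R.~Pollack and M.-F.~Roy.
On the combinatorial and algebraic complexity of quantifier elimination.
\emph{J. ACM} 43 (1996), 1002--1045.

\bibitem{BPR06}
S.~Basu, R.~Pollack and M.-F.~Roy.
\emph{Algorithms in Real Algebraic Geometry}, second edition.
Springer, 2006.

\bibitem{BGS26}
J.~Berthomieu, E.~Gillot and M.~Safey El Din.
Computing points in connected components defined by a real inequation:
algorithms, complexity and implementations, Part~I.
arXiv:2605.18110, 2026.

\bibitem{GV95}
A.~Gabrielov and N.~Vorobjov.
Complexity of stratifications of semi-Pfaffian sets.
\emph{Discrete Comput. Geom.} 14 (1995), 71--91.

\bibitem{GSZ13}
Q.~Guo, M.~Safey El Din and L.~Zhi.
Computing rational solutions of linear matrix inequalities.
In \emph{Proc. ISSAC 2013}, ACM, 197--204.

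\bibitem{KSS10}
H.~Kaplan, M.~Sharir and E.~Shustin.
On lines and joints.
\emph{Discrete Comput. Geom.} 44 (2010), 838--843.

\bibitem{KP00}
L.~Khachiyan and L.~Porkolab.
Integer optimization on convex semialgebraic sets.
\emph{Discrete Comput. Geom.} 23 (2000), 207--224.

\bibitem{LLL82}
A.~K.~Lenstra, H.~W.~Lenstra, Jr.\ and L.~Lov\'asz.
Factoring polynomials with rational coefficients.
\emph{Math. Ann.} 261 (1982), 515--534.

\bibitem{Mig74}
M.~Mignotte.
An inequality about factors of polynomials.
\emph{Math. Comp.} 28 (1974), 1153--1157.

\bibitem{MC11}
D.~Monniaux and P.~Corbineau.
On the generation of Positivstellensatz witnesses in degenerate cases.
arXiv:1105.4421, 2011.

\bibitem{PW98}
V.~Powers and T.~W\"ormann.
An algorithm for sums of squares of real polynomials.
\emph{J. Pure Appl. Algebra} 127 (1998), 99--104.

\bibitem{Qui10}
R.~Quilodr\'an.
The joints problem in $\R^n$.
\emph{SIAM J. Discrete Math.} 23 (2010), 2211--2213.

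\bibitem{SZ10}
M.~Safey El Din and L.~Zhi.
Computing rational points in convex semi-algebraic sets and SOS
decompositions. arXiv:0910.2973, 2009. Journal version:
\emph{SIAM J. Optim.} 20 (2010), 2876--2889.

\bibitem{Sch16}
C.~Scheiderer.
Sums of squares of polynomials with rational coefficients.
\emph{J. Eur. Math. Soc.} 18 (2016), 1495--1513.

\end{thebibliography}

\end{document}
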